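# Sharp error bounds for iterated filtering with finitely many particles and a unimodal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supermartingale inequality is established for IF2, the particle implementation of Bayes map iterated filtering, with simulated latent states and multinomial resampling. We assume a compact convex parameter space, a Lipschitz model with measurement densities bounded above and below, and a smooth likelihood whose gradient does not point outward at the boundary. If the only stationary point is a nondegenerate interior maximum, the long-run error with $J$ particles and perturbation scale $\sigma$ has exact order $\sqrt\sigma+1/\sqrt J$. This holds for all small $\sigma$ and large $J$, with no relation between them. The upper bound is non-asymptotic and covers every monotone schedule. Under the same assumptions it gives a Monte Carlo constant that stays bounded under the cooling $\sigma_n=n^{-a}$, $0<a<3/4$, and log likelihood accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ simulations.

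*Keywords:* Iterated filtering, Bayes map, Particle filter, Supermartingale, Time-uniform bound

## 1. Introduction

Iterated filtering maximizes the likelihood of a partially observed Markov process that can be simulated, but whose transition densities cannot be evaluated (Ionides et al., 2006, 2011). The version in common use, IF2 (Ionides et al., 2015), attaches a parameter to each of $J$ particles, perturbs these parameters at a scale $\sigma$, and filters the data repeatedly. It is a perturbed form of data cloning (Lele et al., 2007).

Its theory separates the particles from the cooling of $\sigma$. Ionides et al. (2015) bound the Monte Carlo error at a fixed $\sigma$, and then let $\sigma\to0$ in the exact Bayes map. Such time-uniform bounds rest on mixing (Del Moral and Guionnet, 2001), which is lost as $\sigma\to0$. Nguyen (2016) studies the exact map for a strongly concave log likelihood and $\sum\sigma_n^2<\infty$, by a supermartingale argument. Chen et al. (2024) prove consistency of the exact map for much more general likelihoods and for slow cooling. The resulting particle bound has the form $C_n/\sqrt J+\epsilon_n$, with no control of $C_n$ as the number $n$ of iterations grows; see also Theorem 1 of Wheeler et al. (2025). For the online version of the algorithm, Chen et al. (2024, Section 2.2) conjecture that this constant stays bounded when the cooling is slow enough.

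We analyze the particle system directly. Under the regularity, unimodality and monotonicity conditions of Section 2, a particle $\check\Theta_n$ drawn after $n$ iterations satisfies, for all $1\le m\le n$,

$$
E|\check\Theta_n-\theta_\star|\le C\Big\{\sqrt{\sigma_m}+\frac1{\sqrt{J_m}}+\exp\Big(-c\sum_{k=m+1}^n\min(\sigma_k^2J_k,\sigma_k^{4/3})\Big)\Big\}.
$$

Here $\theta_\star$ is the maximum likelihood estimate, and the constants depend only on the model. Neither of the first two terms can be improved, for any model in the class. The bound proves the iterated filtering counterpart of the conjecture above for this class. It also gives almost sure convergence with finitely many particles at each iteration. Log concavity is not needed.

The proof starts from the observation of Nguyen (2016) that Bayes' rule raises the mean log likelihood by a variance, while a perturbation lowers it by $O(\sigma^2)$. This is not enough for a finite swarm, whose variance can collapse far from $\theta_\star$. We therefore add a reward for diversity to the Lyapunov function. Perturbation earns this reward, and the variance term pays for what resampling destroys. The orders $1/\sqrt J$ and $\sigma^{4/3}$ are anticipated by approximate calculations in population genetics (Lande, 1976; Tsimring et al., 1996).

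We do not prove that the rate in the exponential term is optimal. Our constants may grow exponentially with the length of the time series, and the online conjecture itself is not addressed.

Section 2 describes the algorithm and the assumptions. Section 3 contains the inequality and its consequences. Three lemmas are proved in the Supplement at the end of the paper.

## 2. Problem definition

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\Pi$ be the Euclidean projection onto $\Theta$. A latent Markov chain $X_0,\dots,X_N$ on a standard Borel space $\mathcal X$ has initial law $q_0(\cdot\,;\theta)$ and transitions $q_t(\cdot\,|x;\theta)$. The data are fixed, and $g_t(x;\theta)$ is the density of observation $t$ given $X_t=x$. Set

$$
L(\theta)=E_\theta\prod_{t=1}^Ng_t(X_t;\theta),\qquad \ell=\log L,\qquad h=\ell(\theta_\star)-\ell,
$$

where $\theta_\star$ maximizes $\ell$ on $\Theta$.

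To *perturb* $\theta$ is to replace it by $\Pi(\theta+\sigma\xi)$, with $\xi$ an independent $N(0,I_d)$ vector. Write $K_\sigma$ for this kernel. A *pass* with scale $\sigma\in(0,1]$ and $J\ge2$ particles maps a probability measure $\pi$ on $\Theta$ to a random one, $\pi'$, as follows.

1. Draw $J$ parameters independently from $\pi$. Perturb each one and simulate $X_0$ for it.
2. For $t=1,\dots,N$, perturb each parameter, simulate $X_t$ using the new parameter, and give the particle weight $g_t$. If $t<N$, draw $J$ particles independently with probabilities proportional to the weights.
3. Let $\pi'$ be the empirical distribution of the final parameters, weighted by $g_N$.

Starting from any $\pi_0$, obtain $\pi_n$ from $\pi_{n-1}$ by a pass with deterministic $(\sigma_n,J_n)$. Step 1 of each pass performs the last resampling of the previous one, so this is IF2 with multinomial resampling. Let $\mathcal F_n$ be generated by the first $n$ passes, and let $\check\Theta_n$ be a draw from $\pi_n$.

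**Assumption 1.** *There are a measurable metric $\rho\le1$ on $\mathcal X$ and a constant $\Lambda$ such that $\Lambda^{-1}\le g_t\le\Lambda$ and*

$$
|g_t(x;\theta)-g_t(x';\theta')|\le\Lambda\{|\theta-\theta'|+\rho(x,x')\}.
$$

*The laws $q_t(\cdot\,|x;\theta)$ and $q_t(\cdot\,|x';\theta')$ have a measurable coupling whose expected $\rho$-distance obeys the same bound. So do the initial laws, with $\rho(x,x')$ omitted.*

**Assumption 2.** *The gradient $\nabla\ell$ is Lipschitz on $\Theta$, and $\nabla\ell(\theta)\cdot e\le0$ for each boundary point $\theta$ and each outward normal $e$ at $\theta$.*

**Assumption 3.** *The point $\theta_\star$ is interior, and $\kappa|\theta-\theta_\star|^2\le h(\theta)\le\kappa^{-1}|\nabla h(\theta)|^2$ on $\Theta$ for some $\kappa>0$.*

**Assumption 4.** *The sequence $\sigma_n$ is nonincreasing and the sequence $J_n$ is nondecreasing.*

Assumption 1 requires neither transition densities nor mixing. By compactness, Assumption 3 holds if $\ell$ is $C^2$ and its only stationary point is an interior maximizer with nonsingular Hessian. Curved ridges are therefore allowed. A strongly concave log likelihood on $\mathbb R^d$ with bounded Hessian satisfies Assumptions 2 and 3 on every sufficiently large ball about the origin.

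Below, $c$ and $C$ are positive constants that may change from line to line. They depend on the model, but never on $\pi_0$, $\sigma$ or $J$. Define

$$
\delta=\sigma+\frac1J,\qquad v=\min(\sigma^2J,\sigma^{4/3}),\qquad \omega(y)=\min\Big\{\frac{\sigma^2y}\delta,\ (\sigma^2y)^{2/3}\Big\}.
$$

The function $\omega$ is increasing, $\omega(y)/y$ is nonincreasing, and $\omega(y)\ge cvy$ on any fixed bounded interval $[0,H]$. For a probability measure $\pi$, set

$$
s^2=\operatorname{Var}_\pi(h),\qquad S=\pi^{\otimes2}\big(|\theta-\theta'|^2\big).
$$

A subscript $n$ on these quantities refers to $\sigma_n$, $J_n$ and $\pi_n$.

## 3. Main result

We first compare a pass with an exact Bayes update followed by perturbations. Put

$$
\nu=\frac{e^{-h}\pi}{\pi(e^{-h})},\qquad \mu=\nu K_\sigma^{N+1},\qquad \eta=\sigma+\frac{\sqrt S}J .
$$

**Lemma 5.** *Suppose Assumption 1. There are $\gamma\in[1-C/J,\,1-1/J]$ and a nonnegative measure $\Gamma$ on $\Theta^2$, with $\Gamma(|\theta-\theta'|^2)\le C\sigma^2$, such that for all bounded measurable $u$ and $U$,*

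$$
|E\pi'(u)-\mu(u)|\le C\eta\operatorname{Var}_\mu(u)^{1/2},
$$

$$
|E\pi'^{\otimes2}(U)-\gamma\mu^{\otimes2}(U)-\Gamma(U)|\le C\eta\,\mu^{\otimes2}(U^2)^{1/2}.
$$

*Proof.* See Supplement S1. □

Our Lyapunov function is

$$
V_\delta(\pi)=\pi(h)-\alpha\iint\varphi_\delta\big(h(\theta)-h(\theta')\big)\,\pi(d\theta)\pi(d\theta'),\qquad \varphi_\delta(x)=\sqrt{\delta^2+x^2}-\delta,
$$

where $\alpha\in(0,1/4]$. Since $0\le\varphi_\delta(x)\le\min\{|x|,x^2/(2\delta)\}$ and $h\ge0$,

$$
\tfrac12\pi(h)\le V_\delta(\pi)\le\pi(h). \tag{1}
$$

Also, $V_\delta$ is nondecreasing in $\delta$. Let $G$ be the largest median of $|\nabla\ell|^2$ under $\pi$.

**Lemma 6.** *Suppose Assumptions 1 and 2. There are constants $\alpha,c_1,C_1>0$ such that, for every $\pi$, $\sigma$ and $J$,*

$$
EV_\delta(\pi')\le V_\delta(\pi)-c_1\{s^2+\omega(G)\}+C_1\Big(\sigma^2+\frac S{J^2}\Big). \tag{2}
$$

*If Assumption 3 also holds, the constants can be chosen so that (2) holds with $\pi(h)$ in place of $G$.*

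*Proof.* We follow $V_\delta$ from $\pi$ to $\nu$, then to $\mu$, then to $\pi'$. Until $\alpha$ is chosen, the constants do not depend on it.

*Bayes step.* Since $h$ is bounded,

$$
c\pi\le\nu\le C\pi,\qquad \big\|d\nu^{\otimes k}/d\pi^{\otimes k}-1\big\|_{L^2(\pi^{\otimes k})}\le Cs\quad(k=1,2). \tag{3}
$$

Moreover, $\nu(h)-\pi(h)=\operatorname{Cov}_\pi(h,e^{-h})/\pi(e^{-h})\le-c_0s^2$, with $c_0=e^{-\max h}$. By (3) and $\varphi_\delta(x)\le|x|$, the double integral changes by at most $Cs^2$. Hence

$$
V_\delta(\nu)\le V_\delta(\pi)-(c_0-C\alpha)s^2. \tag{4}
$$

*Perturbation.* Let $\theta^+=\Pi(\theta+\sigma\xi)$. The vector $\theta+\sigma\xi-\theta^+$ is zero or an outward normal at $\theta^+$, and $|\theta^+-\theta|\le\sigma|\xi|$. By Assumption 2,

$$
h(\theta^+)-h(\theta)\le\sigma\nabla h(\theta^+)\cdot\xi+C\sigma^2|\xi|^2\le\sigma\nabla h(\theta)\cdot\xi+C\sigma^2|\xi|^2 .
$$

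The function $(x,x')\mapsto(x+x')/2-\alpha\varphi_\delta(x-x')$ is increasing and 1-Lipschitz in each argument. So, for any probability measure $\tilde\nu$,

$$
V_\delta(\tilde\nu K_\sigma)\le\tilde\nu(h)-\alpha\iint E\varphi_\delta\big(h(\theta)-h(\theta')+\varsigma Z\big)\,d\tilde\nu^{\otimes2}+C\sigma^2,
$$

where $Z$ is standard normal and $\varsigma^2=\sigma^2(|\nabla h(\theta)|^2+|\nabla h(\theta')|^2)\le C\delta^2$.

By convexity, $E\varphi_\delta(x+\varsigma Z)\ge\varphi_\delta(x)$. If $|x|\le\delta$, the difference is at least $c\varsigma^2/\delta$, because $\varphi_\delta''\ge c/\delta$ on $[-\delta-\varsigma,\delta+\varsigma]$. Use this gain for the first perturbation and discard it for the other $N$. With (3), this gives

$$
V_\delta(\mu)\le V_\delta(\nu)+C\sigma^2-\frac{c\alpha\sigma^2}\delta\iint|\nabla h(\theta)|^2\,1\{|h(\theta)-h(\theta')|\le\delta\}\,d\pi^{\otimes2}.
$$

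The set where $|\nabla h|^2\ge G$ and $|h-\pi(h)|\le2s$ has $\pi$-mass at least $1/4$. Split it into at most $1+4s/\delta$ pieces, on each of which $h$ varies by at most $\delta$. By Cauchy–Schwarz, their squared masses sum to at least $c\delta/(\delta+s)$. Therefore

$$
V_\delta(\mu)\le V_\delta(\nu)+C\sigma^2-\frac{c\alpha\sigma^2G}{\delta+s}. \tag{5}
$$

*Particles.* We have $\operatorname{Var}_\mu(h)\le C(s+\sigma)^2$. Since $J\delta\ge1$, we also have $(1-\gamma)\varphi_\delta(x)\le Cx^2$. Lemma 5 and $\Gamma\ge0$ now give

$$
EV_\delta(\pi')\le V_\delta(\mu)+C\alpha(s+\sigma)^2+C\eta(s+\sigma). \tag{6}
$$

Add (4)–(6), choose $\alpha$ small, and use $C\eta s\le c_0s^2/4+C'\eta^2$. The result is

$$
EV_\delta(\pi')\le V_\delta(\pi)-c\Big(s^2+\frac{\sigma^2G}{\delta+s}\Big)+C\eta^2 .
$$

For every $y\ge0$,

$$
s^2+\frac{\sigma^2y}{\delta+s}\ge c\,\omega(y).
$$

Indeed, the left side is at least $\sigma^2y/(2\delta)$ when $s\le\delta$. Otherwise it is at least $s^2+\sigma^2y/(2s)\ge c(\sigma^2y)^{2/3}$. This proves (2).

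Under Assumption 3, Chebyshev's inequality gives $G\ge\kappa\{\pi(h)-2s\}$. Substituting this in (5) adds only $C\sigma^2$ to the error, which proves the last claim. □

The term $S/J^2$ in (2) reflects a bias of order $1/J$: a finite swarm also selects against noisy weights (compare Gillespie, 1974). When $\sigma^2J^3$ is small, this term can exceed the gain if the swarm is spread along a level set of $\ell$. The next two lemmas show that such a spread does not last.

**Lemma 7.** *Suppose Assumptions 1 and 2. Given $p\in(0,1)$ and $M,M'>0$, there are $p'\in(0,1)$ and $J_0$ with the following property. Let $J\ge J_0$ and $T=\lceil4J/p\rceil$. Let $\pi$ be the output of a pass with at most $2J$ particles, and suppose that $s^2\le M'/J^2$ and $\pi(A)\ge p$. Run $T$ passes from $\pi$, each with between $J$ and $2J$ particles and with $\sigma^2J^3\le M$. Then, with probability at least $p'$, every final particle descends from a point of $A$.*

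*Proof.* See Supplement S2. □

Fix $M\ge1$. Call pass $k$ *slow* if $\sigma_k^28^i\le M$, where $2^i\le J_k<2^{i+1}$. A pass that is not slow satisfies

$$
v_k\ge M^{2/3}/J_k^2. \tag{7}
$$

Define $\epsilon_k=2C_1S_{k-1}/J_k^2-c_1s_{k-1}^2/2$ for slow passes, and $\epsilon_k=0$ otherwise.

**Lemma 8.** *Suppose Assumptions 1, 2 and 4. There is a constant $C_M$ such that, if $m\ge1$, $J_m\ge C_M$, and $\tau$ is a stopping time with $m\le\tau\le n$, then*

$$
E\Big[\sum_{k=m+1}^\tau\epsilon_k\,\Big|\,\mathcal F_m\Big]\le C_M\Big(\frac1{J_m}+\sum_{k=m+1}^n\sigma_k^2\Big).
$$

*Proof.* See Supplement S3. □

**Theorem 9.** *Suppose Assumptions 1–4. For every $\pi_0$, all $1\le m\le n$ and all $b>0$,*

$$
P\{\pi_n(h)\ge b\}\le C\Big(\frac{\delta_m}b\Big)^{2/3}+\frac Cb\exp\Big(-c\sum_{k=m+1}^nv_k\Big), \tag{8}
$$

$$
E|\check\Theta_n-\theta_\star|\le C\Big\{\sqrt{\delta_m}+\exp\Big(-c\sum_{k=m+1}^nv_k\Big)\Big\}. \tag{9}
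$$

*Proof.* Since $h$ and $\Theta$ are bounded, we may assume that $J_m$ exceeds any fixed constant. Put $V_k=V_{\delta_k}(\pi_k)$ and $H=\max(1,\max h)$.

By Assumption 3, $S\le2\pi(h)/\kappa$. Using (7), fix $M$ so large that

$$
2C_1S_{k-1}/J_k^2\le c_1\,\omega_k\big(\pi_{k-1}(h)\big)/2
$$

for every pass that is not slow. Lemma 6, (1) and the monotonicity of $\delta_k$ then give the supermartingale inequality

$$
E[V_k|\mathcal F_{k-1}]\le V_{k-1}-c_2\Big\{\omega_k(V_{k-1})+s_{k-1}^2+\frac{S_{k-1}}{J_k^2}\Big\}+\zeta_k. \tag{10}
$$

Here $c_2\in(0,1]$ and $\zeta_k=\epsilon_k+C_1\sigma_k^2$. The variable $\zeta_k$ is $\mathcal F_{k-1}$-measurable. By Lemma 8, for $j\ge m$ and stopping times $j\le\tau\le n$,

$$
E\Big[\sum_{k=j+1}^\tau\zeta_k\,\Big|\,\mathcal F_j\Big]\le C\Big(\frac1{J_j}+\sum_{k=j+1}^n\sigma_k^2\Big). \tag{11}
$$

The drift in (10) is of subgeometric type (Douc et al., 2004). We compare $V_k$ with a deterministic barrier. For $b\ge\delta_m$, define backwards in time

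$$
b_n=b,\qquad b_{k-1}=(1+\lambda_k)b_k,\qquad \lambda_k=\frac{c_2\,\omega_k(y_k)}{y_k},\qquad y_k=\min(2b_k,H).
$$

Then $cv_k\le\lambda_k\le1$. If $V_{k-1}<b_{k-1}$, then $V_{k-1}\le y_k$, so

$$
\frac{V_{k-1}-c_2\,\omega_k(V_{k-1})}{b_k}\le\frac{(1-\lambda_k)V_{k-1}}{b_k}\le\frac{V_{k-1}}{b_{k-1}} .
$$

Let $\tau$ be the first $k\in[m,n]$ with $V_k\ge b_k$, or $n$ if there is none. By optional stopping,

$$
P(V_n\ge b\,|\,\mathcal F_m)\le E\Big[\frac{V_\tau}{b_\tau}\Big|\mathcal F_m\Big]\le\frac{V_m}{b_m}+E\Big[\sum_{k=m+1}^\tau\frac{\zeta_k}{b_k}\Big|\mathcal F_m\Big].
$$

Since $1/b_k$ increases, we can write $1/b_k=\sum_{j=m}^{k-1}a_j$ for $k>m$, with deterministic $a_j\ge0$. Exchange the sums and apply (11) with the stopping time $\max(\tau,j)$. The last expectation is then at most

$$
\frac C{J_mb}+C\sum_{k=m+1}^n\frac{\sigma_k^2}{b_k}.
$$

Now $\sigma_k^2/\lambda_k=c_2^{-1}\max(\delta_k,\sigma_k^{2/3}y_k^{1/3})\le C\delta_m^{2/3}b_k^{1/3}$. Consequently,

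$$
\frac{\sigma_k^2}{b_k}\le C\delta_m^{2/3}\lambda_kb_k^{-2/3}\le C\delta_m^{2/3}\big(b_k^{-2/3}-b_{k-1}^{-2/3}\big).
$$

The sum telescopes, and $1/(J_mb)\le(\delta_m/b)^{2/3}$. Thus

$$
P(V_n\ge b\,|\,\mathcal F_m)\le\frac{V_m}{b_m}+C\Big(\frac{\delta_m}b\Big)^{2/3}. \tag{12}
$$

We have $V_m\le H$ and $b_m\ge b\exp(c\sum_{k=m+1}^nv_k)$. Together with (1), this proves (8) for $b\ge2\delta_m$. For smaller $b$, (8) is trivial.

Finally, $E|\check\Theta_n-\theta_\star|\le\kappa^{-1/2}E\sqrt{\pi_n(h)}$. Integrating the minimum of 1 and the bound (8) against $db/(2\sqrt b)$ gives (9). □

The order $\sqrt\delta$ cannot be improved.

**Theorem 10.** *Suppose Assumptions 1–3, and let $\sigma_n=\sigma$ and $J_n=J$ be constant. There is $\delta_0>0$ such that, whenever $\sigma+1/J\le\delta_0$ and for every $\pi_0$,*

$$
c\Big(\sqrt\sigma+\frac1{\sqrt J}\Big)\le\limsup_{n\to\infty}E|\check\Theta_n-\theta_\star|\le C\Big(\sqrt\sigma+\frac1{\sqrt J}\Big).
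$$

*Proof.* The upper bound follows from (9). For the lower bound, write $\langle Y\rangle$ for the limit of $n^{-1}\sum_{k\le n}EY_k$ along a subsequence on which the finitely many bounded averages below all converge. Summing (10) and using (11) gives $\langle s^2+S/J^2\rangle\le C\sigma^2$. Hence

$$
\langle(s+\eta)^2\rangle\le C\sigma^2. \tag{13}
$$

Let $r^2=\beta\delta$, where $\beta\in(0,1)$ is chosen later. Until then, the constants do not depend on $\beta$. Take $\delta\le1$ so small that the closed ball of radius $\sqrt\delta$ about $\theta_\star$ is interior to $\Theta$. Define

$$
u(\theta)=1-\Big(1-\frac{|\theta-\theta_\star|^2}{r^2}\Big)_+^3,\qquad U(\theta,\theta')=\min\Big(\frac{|\theta-\theta'|^2}{r^2},1\Big),\qquad W=\pi^{\otimes2}(U).
$$

We have $\{u(\theta)-u(\theta')\}^2\le CU$ and $U^2\le U$. By (3),

$$
|\nu(u)-\pi(u)|+|\nu^{\otimes2}(U)-W|\le Cs\sqrt W. \tag{14}
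$$

Since $\Pi$ is nonexpansive and $\min(\cdot,1)$ is concave,

$$
\mu^{\otimes2}(U)\le\nu^{\otimes2}(U)+C\sigma^2/r^2\le C(W+\sigma^2/r^2). \tag{15}
$$

Lemma 5 therefore yields

$$
E\pi'^{\otimes2}(U)\le(1-1/J)W+C(s+\eta)(\sqrt W+\sigma/r)+C\sigma^2/r^2 .
$$

Averaging and using (13), we find $\langle W\rangle/J\le C\sigma\langle W\rangle^{1/2}+C\sigma^2/r^2$. Thus $\langle W\rangle\le C\sigma^2(J^2+J/r^2)$. If $\sigma J\le1$, then $J\le2/\delta$. If $\sigma J>1$, then $W\le1\le4\sigma^2/\delta^2$. In both cases,

$$
\langle W\rangle\le\frac{C\sigma^2}{\delta r^2}. \tag{16}
$$

As a function on $\mathbb R^d$, $u$ is $C^2$ and satisfies

$$
u\circ\Pi=u,\qquad r^2|\operatorname{tr}\nabla^2u|\le C,\qquad r^2\operatorname{tr}\nabla^2u\ge1-Cu .
$$

The heat equation then gives

$$
u+\frac{\sigma^2}{2r^2}\Big(1-Cu-\frac{C\sigma^2}{r^2}\Big)\le K_\sigma u\le u+\frac{C\sigma^2}{r^2}.
$$

Apply this $N+1$ times, and combine it with (3), (14), (15) and Lemma 5. We obtain

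$$
E\pi'(u)\ge\pi(u)+\frac{\sigma^2}{2r^2}\Big(1-C\pi(u)-\frac{C\sigma^2}{r^2}\Big)-C(s+\eta)\Big(\sqrt W+\frac\sigma r\Big).
$$

Average, use (13) and (16), and divide by $\sigma^2/r^2$. This gives

$$
1\le C\big\{\langle\pi(u)\rangle+\delta/\beta+\sqrt\beta\big\}.
$$

Choose $\beta$ small and then $\delta_0$ small, so that $\langle\pi(u)\rangle\ge c$. Since $|\theta-\theta_\star|\ge cr\,u(\theta)$, the lower bound follows. □

We next apply Theorem 9 to cooling schedules. Part (ii) below is a finite-particle counterpart of Theorem 11 of Nguyen (2016). Part (iii) is the time-uniform Monte Carlo bound discussed in the introduction.

**Corollary 11.** *Suppose Assumptions 1–4.*

*(i) If $\sigma_n\to0$, $J_n\to\infty$ and $\sum v_n=\infty$, then $E|\check\Theta_n-\theta_\star|\to0$. When $\sum\sigma_n^2=\infty$, the growth of $J_n$ may be arbitrarily slow.*

*(ii) If $\sum\sigma_n^2<\infty$ and $\sum v_n=\infty$, then $\pi_n(|\theta-\theta_\star|^2)\to0$ almost surely.*

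*(iii) If $J_n=J$ and $\sigma_n=n^{-a}$ with $0<a<3/4$, there is a constant $C_a$ such that, for all $n$ and $J$,*

$$
E|\check\Theta_n-\theta_\star|\le C_a\big(J^{-1/2}+n^{-a/2}\big).
$$

*Proof.* For (i), let $n\to\infty$ and then $m\to\infty$ in (9). The last sentence holds because $v_n\ge\sigma_n^2$.

The conditions in (ii) force $\sigma_n\to0$ and $J_n\to\infty$, so $EV_m\to0$ by (i). Stop (10) when $V_k$ first exceeds $b>0$, and use (11). For large $m$,

$$
b\,P\Big(\sup_{k\ge m}V_k>b\Big)\le EV_m+\frac C{J_m}+C\sum_{k>m}\sigma_k^2 .
$$

The right side tends to zero, so $V_k\to0$ almost surely. Now use (1) and Assumption 3.

For (iii), let $n'=\min(n,\lfloor J^{1/a}\rfloor)$ and $m=\lceil n'/2\rceil$. For $k\le n'$ we have $\sigma_kJ\ge1$, and so $v_k=\sigma_k^{4/3}$. Hence $\delta_m\le C(n')^{-a}$, and the sum in (9) is at least $\lfloor n'/2\rfloor(n')^{-4a/3}$. Both terms in (9) are therefore at most $C_a(n')^{-a/2}$. □

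Geometric cooling with a growing swarm gives the following cost. Its order $\varepsilon^{-2}$ is also the minimax order for maximizing smooth strongly concave functions from noisy evaluations (Shamir, 2013).

**Corollary 12.** *Suppose Assumptions 1–3, and let $\beta\in(0,1)$. There is an integer $A$ such that the following holds for every sufficiently large integer $I$, with $\varepsilon=2^{-I}$. For $i=\lfloor I/2\rfloor,\dots,I$ in turn, run $A/\varepsilon$ passes with $\sigma=2^{-i}$ and $J=2^i$. Then $\sum_nJ_n\le2A\varepsilon^{-2}$, and the final measure satisfies $\pi(h)\le A\varepsilon$ with probability at least $1-\beta$.*

*Proof.* The cost is a geometric sum. Let $R\ge\max(4,H)$ and $R_i=2^{I-i}R$. Apply (12) to stage $i$ with $b=R_i\sigma$. Here $m$ is the last pass of the previous stage, or $m=1$ in the first stage.

If $b_m<R_i^2\sigma$, then $\lambda_k\ge c\sigma R_i^{-2/3}$ throughout the stage. This gives $b_m/b\ge\exp\{c(A/R)R_i^{1/3}\}\ge R_i$ once $A/R$ is large, a contradiction. Hence $b_m\ge R_i^2\sigma$.

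By (12), the probability that the stage starts with $V\le4R_i\sigma$ and ends with $V\ge R_i\sigma$ is at most $CR_i^{-2/3}$. The starting condition is automatic in the first stage. In each later stage it follows from success of the previous one. The total failure probability is thus at most $CR^{-2/3}$. Choose $R$ large, then $A\ge2R$ large, and use (1). □

Finally, the inequality says something about likelihoods of any shape.

**Theorem 13.** *Suppose only Assumptions 1 and 2, and let $\sigma_n=\sigma$ and $J_n=J$ be constant. Let $G_k$ be the largest median of $|\nabla\ell|^2$ under $\pi_k$. Then*

$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^nEG_k\longrightarrow0
$$

*as $\sigma\to0$ and $J\to\infty$, at any relative rates and uniformly in $\pi_0$.*

*Proof.* Use the averages $\langle\cdot\rangle$ along a subsequence attaining the limit superior. By (2),

$$
c_1\langle s^2\rangle+cv\langle G\rangle\le C_1\big(\sigma^2+\langle S\rangle/J^2\big).
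$$

Fix $M\ge1$. If the passes are slow and $J$ is large, Lemma 8 gives $\langle G\rangle\le C_M'\sigma^2/v$. If they are not slow, (7) gives $\langle G\rangle\le C\sigma^2/v+CM^{-2/3}$, with $C$ independent of $M$. Since $\sigma^2/v=\max(1/J,\sigma^{2/3})\to0$ and $M$ is arbitrary, the claim follows. □

## Supplement

### S1. Proof of Lemma 5

We use particle systems with one or two frozen lines, as in Andrieu et al. (2010, 2018). Call the particles weighted at time $t$ generation $t$. A *line* consists of a latent path $x_{0:N}$ and a parameter path $\vartheta=(\theta_{-1},\theta_0,\dots,\theta_N)$, where $\theta_{-1}$ is the draw from $\pi$. Let $\mathsf M$ be the law of a line without weighting, and put

$$
g=\prod_{t=1}^Ng_t(x_t;\theta_t),\qquad Z=\mathsf M(g),\qquad B=g\mathsf M/Z .
$$

Let $\hat B$ be the weighted empirical measure of the ancestral lines of generation $N$. Let $\hat Z$ be the product of the mean weights of the $N$ generations.

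For $k=1,2$, let $R_k$ be the expectation of $\hat Z^{-k}$ when the first $k$ particles are held on $k$ given lines. The other particles follow the usual rule, choosing their parents among all $J$.

Prescribe the indices occupied by $k$ disjoint ancestral lines. Through its $N-1$ parent choices and its final normalized weight, each line contributes the factor $g\mathsf M/(J^N\hat Z)$. Summing over the indices gives

$$
E\hat B=ZR_1B,\qquad E\hat B^{\otimes2}=(1-1/J)^NZ^2R_2B^{\otimes2}+\hat\Gamma. \tag{17}
$$

Here $\hat\Gamma$ is the contribution of pairs with the same ancestor in generation 1. Let $\Gamma$ be its image under the final parameters, and let $1-\gamma$ be its mass.

The squared normalized weights sum to at least $1/J$, so $1-\gamma\ge1/J$. All normalized weights are at most $C/J$. The expected number $n_t$ of ordered pairs in generation $t$ with a common ancestor therefore satisfies $n_1=J$ and $n_{t+1}\le J+Cn_t$. Hence $1-\gamma\le C/J$. Such pairs share $\theta_{-1}$, and each marginal of $\hat\Gamma$ is at most $E\hat B\le C\mathsf M$. Thus $\Gamma(|\theta-\theta'|^2)\le C\sigma^2$.

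Next we show that $R_k$ is $(C/J)$-Lipschitz. Measure the distance between two particles by $|\theta-\theta'|+\rho(x,x')$, and that between two lines by the sum over time. Couple two systems with different frozen lines as follows. Give them the same free particles in generation 1. For each later free particle, couple the parent indices maximally, use the same $\xi$, and use the coupling of Assumption 1.

Let $e_t$ be the sum of the $J$ distances in generation $t$. The two vectors of normalized weights differ by at most $Ce_t/J$ in total variation. The expected distance for each free child is therefore at most $Ce_t/J$. So $Ee_{t+1}$ is at most $CEe_t$ plus the distances between the frozen particles of generation $t+1$. The two values of $\hat Z^{-k}$ differ by at most $(C/J)\sum_te_t$. This proves the Lipschitz bound. As all distances are bounded, the oscillation of $R_k$ is also at most $C/J$.

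Now integrate out the latent paths. By the couplings of Assumption 1, the map $F\mapsto\mathsf M(F|\vartheta)$ increases Lipschitz constants by at most a factor $C$, and likewise for pairs of lines. In particular, $\tilde L(\vartheta)=\mathsf M(g|\vartheta)$ is Lipschitz. It is bounded above and below, and equals $L(\theta)$ on the constant path at $\theta$.

Apply the same fact to $g^{\otimes k}(R_k-\inf R_k)$. It follows that, on parameter paths, $E\hat B$ and $E\hat B^{\otimes2}-\hat\Gamma$ have $(C/J)$-Lipschitz densities $f_1$ and $f_2$ with respect to $B$ and $B^{\otimes2}$. Their means are $1$ and $\gamma$. Since $B\le C\mathsf M$, two independent parameter paths from $B$ have mean squared distance at most $C(S+\sigma^2)$. The standard deviations of $f_1$ and $f_2$ are thus at most $C\eta$.

Finally, let $B^\circ$ be the law of an unweighted parameter path started from $\nu$. Its final marginal is $\mu$, and on parameter paths

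$$
\frac{dB}{dB^\circ}=\frac{\tilde L(\vartheta)}{L(\theta_{-1})}\cdot\frac{\pi(L)}Z .
$$

This density is bounded above and below. It is within $C\sigma$ of 1 in $L^2(B^\circ)$, because $\tilde L$ is Lipschitz. Hence the densities of $E\hat B$ and $E\hat B^{\otimes2}-\hat\Gamma$ with respect to $B^\circ$ and $(B^\circ)^{\otimes2}$ are within $C\eta$, in $L^2$, of $1$ and $\gamma$ respectively. Cauchy–Schwarz, applied to $u-\mu(u)$ and to $U$, proves the lemma. □

We need one variant. Suppose that particles carry inherited labels. Suppose also that the final weight is multiplied by a measurable function of the line and its label, with values in a fixed compact subset of $(0,\infty)$. The coupling argument, with the 0–1 distance on labelled histories, still bounds the oscillation of $R_1$ by $C/J$. Since $B(ZR_1)=1$, the modified system satisfies

$$
E\hat B\le(1+C/J)B. \tag{18}
$$

### S2. Proof of Lemma 7

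We construct a law $Q$ under which the takeover is likely, and whose relative entropy with respect to the true law $P$ is bounded. Number the passes $1,\dots,T$. Label each particle by its ancestor $z$ drawn from $\pi$, and put

$$
\psi(z,\theta)=\{h(z)-\pi(h)\}^2+|\theta-z|^2 .
$$

Let $\tilde\pi_k$ be the weighted measure on $(z,\theta)$ used by $Q$ after pass $k$. Thus $\tilde\pi_0$ is $\pi$, with $z=\theta$. Put $x_k=\tilde\pi_k(z\notin A)$, and let $\tau$ be the first $k$ with $x_k=0$ or $x_k>1-p/2$.

For $k<\tau$, the law $Q$ multiplies the final weights in pass $k+1$ by

$$
e^{h(\theta)}\big(1-u_k1\{z\notin A\}\big),\qquad u_k=\frac{A_0}{J\sqrt{x_k}},
$$

where $A_0$ is chosen below. Nothing else is changed. For large $J$, induction on $k<\tau$ gives $x_k\ge c/J$ and $u_k\le1/2$. We may also assume that $\sigma\le1/J$ in every pass.

Apply (18) to such a pass. On labelled parameter paths, $B$ is proportional to the unweighted law times

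$$
\frac{\tilde L(\vartheta)}{L(\theta_N)}\big(1-u_k1\{z\notin A\}\big).
$$

The first factor differs from 1 by at most $C\sigma\sum_{t=0}^N|\xi_t|$. Writing $E_k$ for conditional expectation under $Q$, we get

$$
E_kx_{k+1}\le\Big(1+\frac{C_2}J\Big)\frac{x_k(1-u_k)}{1-u_kx_k}\le x_k\Big(1+\frac{C_2}J-\frac{pu_k}2\Big),
$$

with $C_2$ independent of $A_0$. Take $A_0=2(C_2+2)/p$. Then $E_kx_{k+1}\le x_k-2\sqrt{x_k}/J$, and by Jensen's inequality

$$
E_k\sqrt{x_{k+1}}\le\sqrt{x_k}-1/J .
$$

Thus $E_Q\min(\tau,T)\le J$, and $Q(\tau>T)\le p/4$. The stopped process $x_k$ is a supermartingale. So it exceeds $1-p/2$ with probability at most $(1-p)/(1-p/2)\le1-p/2$. The event $\mathcal E$ that all final labels lie in $A$ therefore has $Q(\mathcal E)\ge p/4$.

From here on, constants may depend on $p$, $M$ and $M'$. Since $z\in\Theta$ and $\Pi$ is nonexpansive, an unweighted perturbation increases the mean of $|\theta-z|^2$ by at most $d\sigma^2$. Also, $u_kx_k\le A_0/J$. The same application of (18) gives, for $k<\tau$,

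$$
E_k\tilde\pi_{k+1}(\psi)\le(1+C/J)\,\tilde\pi_k(\psi)+CJ^{-3}.
$$

As $\tilde\pi_0(\psi)=s^2\le M'/J^2$, it follows that $E_Q[\tilde\pi_k(\psi);\,k\le\tau]\le C/J^2$ for $k\le T$.

The laws $P$ and $Q$ differ only in the draws at the start of a pass. After pass $k$, with $1\le k\le\tau$, the weights are tilted by $e^{\phi}$, where

$$
\phi=h(\theta)-\pi(h)+\log\big(1-u_{k-1}1\{z\notin A\}\big)
$$

is bounded. The relative entropy of one draw is

$$
\tilde\pi_k(\phi)+\log\tilde\pi_k(e^{-\phi})\le C\tilde\pi_k(\phi^2)\le C\big\{\tilde\pi_k(\psi)+u_{k-1}^2x_k\big\}.
$$

Its expectation on $\{k\le\tau\}$ is at most $C/J^2$, because $E_{k-1}x_k\le x_{k-1}$. There are at most $2JT$ draws, so $\mathrm{KL}(Q\|P)\le C$. The standard inequality

$$
Q(\mathcal E)\log\frac1{P(\mathcal E)}\le\mathrm{KL}(Q\|P)+\log2
$$

now bounds $P(\mathcal E)$ below by a positive constant. □

### S3. Proof of Lemma 8

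Choose $p\in(0,1)$, depending only on $d$, so that every set of diameter $D$ in $\mathbb R^d$ is covered by at most $1/p$ sets of diameter at most $D/2$. Let $D_\Theta$ be the diameter of $\Theta$, and put

$$
M'=24C_1D_\Theta^2/c_1 .
$$

Then take $p'$ and $J_0$ from Lemma 7, and assume $J_m\ge2J_0$. Constants may depend on $M$.

Fix $J=2^i$ and $T=\lceil4J/p\rceil$. By Assumption 4, the slow passes $k\in(m,n]$ with $J\le J_k<2J$ form an interval. Cut it into consecutive blocks of $2T$ passes and a shorter remainder. Let $D_k$ be the diameter of the support of $\pi_k$. On this interval,

$$
\epsilon_k\le\bar\epsilon_k:=\frac{2C_1D_{k-1}^2}{J^2}-\frac{c_1}2\min\Big(s_{k-1}^2,\frac{M'}{J^2}\Big),\qquad|\bar\epsilon_k|\le\frac C{J^2}.
$$

Consider a block $l+1,\dots,l+2T$, and condition on $\mathcal F_l$. Put $\sigma=\sigma_{l+1}$, $D=D_l$ and $D'=D_{l+2T}$.

Let $\Delta$ be the largest value of $\sigma\sum|\xi|$ along any line of descent within the block, including lines that die out. Each resampling gives a particle at most $C$ offspring on average, and $Ee^{|\xi|}<\infty$. Summing $\exp(\sum|\xi|)$ over all particles in the block gives $Ee^{\Delta/\sigma}\le e^{CT}$. Hence $E\Delta^2\le C\sigma^2J^2$. Throughout the block, $D_k\le D+2\Delta$.

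Let $q$ be the probability that $s_k^2\le M'/J^2$ for some $k\in[l,l+T)$. At the first such $k$, some set of diameter at most $D_k/2$ has mass at least $p$. By Lemma 7, there is an event $\mathcal E$ of probability at least $qp'$ on which the descendants of this set take over within the block. Therefore

$$
D'\le D(1-\tfrac12 1_{\mathcal E})+3\Delta .
$$

Square this and use $6D\Delta\le p'D^2/4+36\Delta^2/p'$. We obtain

$$
ED'^2\le D^2-\tfrac12p'D^2+\tfrac34p'(1-q)D_\Theta^2+C\sigma^2J^2. \tag{19}
$$

If there is no such $k$, the minimum in $\bar\epsilon_k$ equals $M'/J^2$ for $T$ passes. So

$$
E\sum_{k=l+1}^{l+2T}\bar\epsilon_k\le\frac T{J^2}\Big\{8C_1D^2+C\sigma^2J^2-\frac{c_1}2(1-q)M'\Big\}.
$$

Substitute the bound for $D^2$ given by (19). By the choice of $M'$, the terms in $1-q$ cancel, leaving

$$
E\sum_{k=l+1}^{l+2T}\bar\epsilon_k\le\frac{16C_1T}{p'J^2}\big(D^2-ED'^2\big)+CT\sigma^2 .
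$$

Multiply by $1\{\tau>l\}$, take expectations given $\mathcal F_m$, and sum over the blocks. The first term telescopes to at most $C/J$. In the first block, $T\sigma^2\le C/J^2$. In every later block, $T\sigma^2$ is at most the sum of $\sigma_k^2$ over the preceding block. Removing the terms after $\tau$ in its block, and including those of the remainder up to $\tau$, changes the sum by at most $4T\max|\bar\epsilon_k|\le C/J$.

The interval thus contributes at most $C2^{-i}$ plus $C$ times its sum of $\sigma_k^2$. Summing over all $i$ with $2^{i+1}>J_m$ completes the proof. □
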